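\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\norm}[1]{\|{#1}\|_2}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}
\newcommand{\vs}{{\bm s}}
\newcommand{\vt}{{\bm t}}
\newcommand{\vu}{{\bm u}}
\newcommand{\vv}{{\bm v}}
\newcommand{\vw}{{\bm w}}
\newcommand{\vc}{{\bm c}}
\newcommand{\ve}{{\bm e}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\Poly}{\operatorname{Poly}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}


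\begin{document}
\title[Optimal inapproximability of Fourier phase retrieval]
{Optimal inapproximability of Fourier phase retrieval with known initial entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fourier phase retrieval asks for a signal $\vx\in\C^N$ with a prescribed Fourier magnitude. Huang and Xu proved that, when $x(0)$ is also given, no algorithm converges linearly unless $\mathcal P=\mathcal{NP}$, and they left open whether a sublinear algorithm exists. We show that, unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm can even find a vector whose squared correlation with a solution is at least $1/(N-N^\delta)$, for any fixed $\delta\in(0,1)$. This excludes sublinear algorithms, and it is asymptotically optimal because a pure tone attains $1/N$. Unless $\mathcal{NP}=\mathcal{RP}$, the barrier $(1+o(1))/N$ persists when the solution is unique and its first $N^{1-\delta}$ entries are given. The exponent is optimal as well: if the first $\delta N$ entries are given and $x(0)\ne0$, then all solutions can be computed in polynomial time.
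\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem setup}
The Fourier intensity of a signal $\vx=(x(0),\ldots,x(N-1))^\top\in\C^N$ is the trigonometric polynomial
\begin{equation}\label{eq:R}
R(\omega):=\Big|\sum_{n=0}^{N-1}x(n)e^{-\ii\omega n}\Big|^2=\sum_{|n|<N}r(n)e^{-\ii\omega n}.
\end{equation}
Its coefficients $r(n)=\sum_k\overline{x(k)}x(k+n)$ form the autocorrelation of $\vx$, where $x(k):=0$ outside $\{0,\ldots,N-1\}$. Recovering $\vx$ from $R$ is the Fourier phase retrieval problem. It arises wherever detectors record only intensities, for example in crystallography and optical imaging \cite{Millane,Shechtman}.

Exponentially many signals may share one intensity, but the single extra value $x(0)$ identifies almost every signal \cite{BP15,BBE}. Huang and Xu \cite{HX} showed that this value is hard to exploit: unless $\mathcal P=\mathcal{NP}$, no algorithm reaches precision $\epsilon$ in $\Poly(N)\log(1/\epsilon)$ steps. Their proof needs an exponentially small $\epsilon$. It therefore leaves room for an efficient algorithm with an error of, say, one percent, and they raise the existence of a sublinear algorithm as an open problem \cite[Section~4]{HX}. This paper is concerned with the following question:

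{\em What accuracy can be reached in polynomial time when $x(0)$ is known, and how many initial entries must be known before the problem becomes tractable?}

\subsection{Fourier phase retrieval}
We review what is known about uniqueness, algorithms and complexity.

As to uniqueness, the signals with a given intensity arise from each other by reflecting zeros of the $Z$-transform in the unit circle \cite{BP15}. One known entry, or only its modulus, removes the nontrivial ambiguities for almost all signals \cite{BP18}. If $x(0)\neq0$, the first $L$ entries determine the last $L$ entries through a triangular linear system. Thus the first $\lceil N/2\rceil$ entries determine the signal, and they do so in polynomial time \cite{Nawab,BP15}.

As to algorithms, the most common ones are alternating projections \cite{GS,Fienup} and semidefinite relaxation \cite{Candes}. If no entry is prescribed, some signal with the given intensity can be found efficiently, namely the minimum phase signal \cite{HES}. In general it has the wrong first entry. The survey \cite{BBE} points out the lack of an efficient and stable method that makes use of known entries.

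As to complexity, the closest earlier result is the theorem of Huang and Xu, which is proved by a reduction from Product Partition. We know of no stronger lower bound for their problem. NP-hardness is also known for other measurement models, such as real frames with few vectors \cite{FMNW} and phaseless polynomial interpolation at rational nodes \cite{PS}. For combinatorial problems, the difficulty of getting close to a solution in Hamming distance is studied in \cite{FLN,SY}.

\subsection{Our contributions}
We work in the Turing model, with data in $\F:=\Q+\ii\Q$ written in binary. The problem is as follows.
\begin{enumerate}
\item[] {\bf Fourier phase retrieval with $L$ known entries}: Given the coefficients of $R$ and numbers $\xi_0,\ldots,\xi_{L-1}$ with $\xi_0\ne0$, find $\vx\in\C^N$ which satisfies \eqref{eq:R} and $x(n)=\xi_n$ for $0\le n<L$.
\end{enumerate}
Any such $\vx$ is called a {\em solution}. If $L=1$ and a solution exists, the solutions are exactly the minimizers considered in \cite{HX}, whatever the loss function. Our lower bounds ask nothing of an algorithm on instances without a solution.

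We measure the quality of an estimator $\vy$ by the squared correlation
\[
\rho(\vy,\vx):=\frac{|\langle\vy,\vx\rangle|^2}{\norm{\vy}^2\norm{\vx}^2},\qquad \rho(\bm0,\vx):=0 .
\]
Since $\min_{\lambda\in\C}\norm{\lambda\vy-\vx}^2=(1-\rho(\vy,\vx))\norm{\vx}^2$, a relative error of at most $\epsilon$ implies $\rho\ge1-\epsilon^2$. Our main result is the following.

\begin{theorem}\label{th:main}
Let $L=1$ and $0<\delta<1$. Suppose that a polynomial time algorithm returns, on every solvable instance with $N$ large enough, a vector $\vy$ such that
\[
\rho(\vy,\vx)\ge\frac1{N-N^\delta}
\]
for some solution $\vx$. Then $\mathcal P=\mathcal{NP}$. In particular, the conclusion holds if the algorithm guarantees
\[
\norm{\vy-\vx}^2\le\Big(1-\frac1{N-N^\delta}\Big)\norm{\vx}^2 .
\]
\end{theorem}

The proof runs the algorithm only on instances whose solutions are all nonnegative and satisfy $1\le\norm{\vx}\le2$, so the hypothesis is needed only for those. On such instances, absolute error $1/2$ already gives $\rho\ge3/4$. Hence, unless $\mathcal P=\mathcal{NP}$, no algorithm with polynomial time iterations reaches precision $\epsilon$ in $\Poly(N)f(\epsilon)$ steps, for {\em any} function $f$. The case $f(\epsilon)=\log(1/\epsilon)$ is \cite[Theorem~1.1]{HX}, and the case $f(\epsilon)=\epsilon^{-C}$ answers the question about sublinear algorithms.

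\begin{remark}
Both bounds in Theorem \ref{th:main} are asymptotically optimal. By Parseval's identity, $R(\omega_0)\ge\norm{\vx}^2$ for some $\omega_0=2\pi k/N$. The pure tone $y(n)=e^{\ii\omega_0n}$ then has $\rho(\vy,\vx)\ge1/N$ for every solution. If $\vx$ is nonnegative, the constant vector $y(n)=\sqrt{R(0)}/N$ satisfies $\norm{\vy-\vx}^2=\norm{\vx}^2-R(0)/N\le(1-1/N)\norm{\vx}^2$. Both estimators are computable in polynomial time, up to rounding.
\end{remark}

The next theorem shows that neither uniqueness nor a long known segment removes the obstruction.

\begin{theorem}\label{th:long}
Let $0<\delta<1/2$. Let $L=L(N)$ be an integer, computable in time $\Poly(N)$, with $1\le L\le N^{1-2\delta}$. Set $N_*:=N-LN^\delta=(1-o(1))N$, and consider instances with $L$ known entries and $N$ large enough.
\begin{itemize}
\item[(i)] If a polynomial time algorithm returns, on every solvable instance, a vector $\vy$ with $\rho(\vy,\vx)\ge L/N_*$ for some solution $\vx$, then $\mathcal P=\mathcal{NP}$.
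\item[(ii)] If a randomized polynomial time algorithm returns, on every instance with exactly one solution $\vx$, a vector $\vy$ with $\E\,\rho(\vy,\vx)\ge1/N_*$, then $\mathcal{NP}=\mathcal{RP}$.
\end{itemize}
\end{theorem}

As soon as the known segment is a fixed fraction of the signal, however small, the problem can be solved completely.

\begin{theorem}\label{th:alg}
For every $\delta>0$ there is a deterministic algorithm which, given any instance with $L\ge\delta N$ and any $\epsilon\in(0,1)$, lists all its solutions to within $\epsilon$ in $\norm{\cdot}$. The running time is polynomial in the length of the instance and $\log(1/\epsilon)$.
\end{theorem}

No genericity or uniqueness is assumed in Theorem \ref{th:alg}, and the solutions need not be rational. It gives linear convergence from $\delta N$ known entries, whereas with $N^{1-\delta}$ known entries every fixed relative error below $1$ is NP-hard to reach.

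Our lower bounds start from the observation, used in \cite{HX}, that $x(0)$ prescribes a product of zeros. As in hardness proofs for product problems \cite{Ng}, we store linear equations in the exponents of primes. The new step is to make every solution nearly a unit spike, whose {\em position} ranges over almost all of $\{0,\ldots,N-1\}$ and carries information about a witness. We then assemble the witness by pruning a list of prefixes. Such pruning is a known device, see \cite{OW,SY} for deterministic arguments of this kind and \cite{GL,KM} for randomized ones.

For Theorem \ref{th:alg}, the logarithmic derivative turns phase retrieval into list recovery of a Reed--Solomon code over $\C$. A related link between partly known divisors and list decoding appears in \cite{CH}. We then use the hidden derivative interpolation of Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ}, developed further in \cite{Jeronimo,HKS}, and Kopparty's method for polynomial differential equations \cite{Kopparty}. These tools were designed for finite fields. Our evaluation points are algebraic numbers which may generate a field of exponential degree, so we prove the versions that we need.

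\subsection{Organization}
Section \ref{sec:pre} describes the ambiguities of the intensities used in our reductions and collects the results that we quote. Theorems \ref{th:main} and \ref{th:long} are proved in Section \ref{sec:hard}, and Theorem \ref{th:alg} in Section \ref{sec:alg}. Section \ref{sec:dis} discusses limitations and open problems.

\section{Preliminaries}\label{sec:pre}

\subsection{Characterization of Fourier phase retrieval}
We identify a signal $\vx\in\C^N$ with the polynomial $X(z):=\sum_{n=0}^{N-1}x(n)z^n$, and we put $X^*(z):=z^{N-1}\overline{X(1/\bar z)}$. The unit vector $\ve_j$ corresponds to $z^j$. Condition \eqref{eq:R} is equivalent to
\begin{equation}\label{eq:S}
X(z)X^*(z)=S(z):=\sum_{|n|<N}r(n)z^{n+N-1}.
\end{equation}
A solution is thus a divisor of $S\neq0$ with a prescribed nonzero constant term. In particular, every instance has finitely many solutions.

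The following lemma specializes the description of all ambiguities in \cite[Theorem~2.4]{BP15} to products of binomials.

\begin{lemma}\label{le:flip}
Let $m_1,\ldots,m_\kappa$ be positive integers with sum $N-1$, let $\tau_1,\ldots,\tau_\kappa\in(0,1)$, and let
\begin{equation}\label{eq:binom}
R(\omega)=\prod_{l=1}^\kappa|1+\tau_le^{-\ii m_l\omega}|^2 .
\end{equation}
\begin{itemize}
\item[(i)] For each $\vs\in\{0,1\}^\kappa$, the signal
\[
X_{\vs}(z):=\prod_{l:\,s_l=0}(1+\tau_lz^{m_l})\prod_{l:\,s_l=1}(\tau_l+z^{m_l})
\]
has intensity $R$.
\item[(ii)] If $\vx\in\C^N$ has intensity $R$, then there are numbers $s_l\in\{0,\frac1{m_l},\frac2{m_l},\ldots,1\}$ with $|x(0)|=\prod_l\tau_l^{s_l}$ and with the following property: if $\vs\in\{0,1\}^\kappa$, then $X$ is a unimodular multiple of $X_{\vs}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) holds because $|1+\tau z^m|=|\tau+z^m|$ for real $\tau$ and $|z|=1$.

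For (ii), write $1+\tau_lz^{m_l}=\prod_{k=1}^{m_l}(1-\alpha_{lk}z)$, where $|\alpha_{lk}|=\tau_l^{1/m_l}<1$. By \eqref{eq:S},
\[
XX^*=\prod_{l,k}(1-\alpha_{lk}z)(z-\overline{\alpha_{lk}}).
\]
Hence $X$ and $X^*$ both have degree $N-1$, and the zeros of $X^*$ are the reflections of those of $X$. If a number $\alpha$ occurs $\mu$ times among the $\alpha_{lk}$, the multiplicities of $\bar\alpha$ and $1/\alpha$ in $X$ therefore add up to $\mu$. So there are an index set $\Gamma$ and a constant $\lambda$ with
\[
X(z)=\lambda\prod_{(l,k)\notin\Gamma}(1-\alpha_{lk}z)\prod_{(l,k)\in\Gamma}(z-\overline{\alpha_{lk}}).
\]
On the unit circle $|z-\bar\alpha|=|1-\alpha z|$, so $|\lambda|=1$. The numbers $s_l:=|\{k:(l,k)\in\Gamma\}|/m_l$ satisfy $|x(0)|=\prod_l\tau_l^{s_l}$. The last assertion follows from $\prod_k(z-\overline{\alpha_{lk}})=z^{m_l}+\tau_l$.
\end{proof}

\subsection{Complexity theory and 0--1 equations}\label{sec:01}
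We reduce from the following problem.
\begin{enumerate}
\item[] {\bf 0--1 Equations}: Given an integer matrix $B$ with $n$ columns and an integer vector $\vc$, both written in unary, is there a $\vw\in\{0,1\}^n$ with $B\vw=\vc$?
\end{enumerate}
We call such a $\vw$ a {\em witness}. For bits, $w_2=\neg w_1$ means $w_1+w_2=1$. Moreover, $w_3=w_1w_2$ holds if and only if
\begin{equation}\label{eq:and}
w_1+w_2=2w_3+w_4
\end{equation}
for some bit $w_4$, which is then unique. So a Boolean circuit with $g$ gates can be expressed by linear equations in its inputs and $O(g)$ further bits, and these bits are determined by the inputs. This reduces SAT to 0--1 Equations and preserves the number of witnesses. Consequently, 0--1 Equations is NP-complete, and the theorem of Valiant and Vazirani applies to it.

\begin{lemma}[\cite{VV}]\label{le:VV}
If a randomized polynomial time algorithm finds the witness with probability at least $1/2$ on every instance of 0--1 Equations that has exactly one witness, then $\mathcal{NP}=\mathcal{RP}$.
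\end{lemma}

For the upper bound we use that cylindrical algebraic decomposition takes polynomial time in fixed dimension. Polynomials are always encoded densely.

\begin{lemma}[\cite{Collins}, see also \cite{BPR}]\label{le:CAD}
Fix $p$. Given finitely many polynomials over $\Q$ in $p$ variables and a sign in $\{-,0,+\}$ for each, let $Z\subset\R^p$ be the set where these signs are taken. One can compute in polynomial time a finite set of real algebraic points of $Z$ which meets every connected component of $Z$. The values at these points of given rational functions over $\Q$, whose denominators do not vanish on $Z$, can be compared exactly in polynomial time. They can be approximated to within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.
\end{lemma}

\section{Proofs of Theorems \ref{th:main} and \ref{th:long}}\label{sec:hard}

We first convert a system of linear equations into a phase retrieval instance whose solutions are nearly spikes. We then choose the system so that the position of the spike tells something about a witness.

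\begin{definition}
A {\em mixed system} is a system of linear equations, with integer coefficients written in unary, in unknowns $\vu\in\{0,1\}^n$ and $\vt\in[0,1]^k$, such that
\begin{itemize}
\item[(a)] every solution has $\vt\in\{0,1\}^k$;
\item[(b)] in one of the equations, each of $t_1,\ldots,t_k$ has coefficient $1$.
\end{itemize}
\end{definition}

\begin{lemma}\label{le:encode}
Let a mixed system be given, together with integers $L\ge1$, $m_1,\ldots,m_k\ge L$ and
\begin{equation}\label{eq:room}
N\ge m_1+\cdots+m_k+(6n+2)L .
\end{equation}
In time polynomial in $N$ and the size of the system, one can construct an instance of length $N$ with $L$ known entries which has the following properties. Each solution $(\vu,\vt)$ of the system determines a solution $\vx$ of the instance, and the instance has no other solutions. The vector $\vx-\ve_j$ is nonnegative and
\begin{equation}\label{eq:spike}
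\norm{\vx-\ve_j}\le2^{-N},\qquad\text{where}\quad j=(2L+1)n+\sum_{l=1}^km_lt_l .
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1: the instance.} Introduce unknowns $u_0$ and $u_i',u_i''$ for $1\le i\le n$, and add the equations
\begin{equation}\label{eq:gadget}
u_i+u_i'=1,\qquad u_i+u_i''=1,\qquad u_0=0 .
\end{equation}
Assign a degree to every unknown as follows:
\[
\begin{array}{c|ccccc}
\text{unknown}&t_l&u_i&u_i'&u_i''&u_0\\ \hline
\text{degree}&m_l&2L+1&L&L+1&N-1-(4L+2)n-\sum_{l\le k}m_l
\end{array}
\]
The degrees add up to $N-1$, and by \eqref{eq:room} each is at least $L$. List all unknowns as $s_1,\ldots,s_\kappa$, beginning with $t_1,\ldots,t_k$, and their degrees as $m_1,\ldots,m_\kappa$. Write all equations as $\sum_lA_{il}s_l=b_i$, $1\le i\le q$. Let $p_0=2,p_1,\ldots,p_q$ be the first $q+1$ primes.

Take the equation in (b) and add to it $M$ times the sum of all equations \eqref{eq:gadget}, where $M$ is one more than the largest modulus of its coefficients. In the result every unknown has a positive integer coefficient. Multiply it by $2N+\max_l\sum_{i=1}^q|A_{il}|p_i$, and append it as the redundant equation $\sum_lA_{0l}s_l=b_0$. Now set
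\[
\tau_l:=\prod_{i=0}^qp_i^{-A_{il}},\qquad \xi_0:=\prod_{i=0}^qp_i^{-b_i},\qquad \xi_1=\cdots=\xi_{L-1}:=0,
\]
and define $R$ by \eqref{eq:binom}. Since $p_i\le2^{p_i}$, the choice of the multiplier gives $0<\tau_l\le2^{-2N}$. The primes and the exponents are polynomially bounded, so the instance is rational and is computed in polynomial time.

{\bf Step 2: its solutions.} A solution $(\vu,\vt)$ of the system extends uniquely to a solution $\vs\in\{0,1\}^\kappa$ of the enlarged system. The signal $X_{\vs}$ has intensity $R$, and $X_{\vs}(0)=\prod_l\tau_l^{s_l}=\xi_0$. Its coefficients at $z,\ldots,z^{L-1}$ vanish because all $m_l\ge L$. So $X_{\vs}$ solves the instance.

Conversely, let $\vx$ solve the instance, and take $\vs$ from Lemma \ref{le:flip}(ii). The identity $\prod_l\tau_l^{s_l}=\xi_0$ reads
\[
\prod_{i=0}^qp_i^{\,b_i-\sum_lA_{il}s_l}=1 .
\]
The exponents are rational, so they vanish by unique factorization. Thus $\vs\in[0,1]^\kappa$ satisfies all the equations. By \eqref{eq:gadget} we have $u_i'=u_i''$. This number is a multiple of both $1/L$ and $1/(L+1)$, hence an integer. It follows that $\vu\in\{0,1\}^n$, so $(\vu,\vt)$ solves the mixed system, and $\vs\in\{0,1\}^\kappa$ by (a). Therefore $X$ is a unimodular multiple of $X_{\vs}$. Both have constant term $\xi_0$, so $X=X_{\vs}$.

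{\bf Step 3: the spike.} Expand the product $X_{\vs}$. The only term without a factor $\tau_l$ is $z^j$ with $j=\sum_{l\le\kappa}m_ls_l$. Each triple $(u_i,u_i',u_i'')$ equals $(1,0,0)$ or $(0,1,1)$ and contributes $2L+1$ to this sum in both cases. So $j$ is as in \eqref{eq:spike}. The other terms have positive coefficients, with sum
\[
\prod_l(1+\tau_l)-1\le\exp\big((N-1)2^{-2N}\big)-1\le2^{-N}.\qedhere
\]
\end{proof}

A correlated estimator must put weight on the spike. Indeed, let $\vx$ and $j$ be as in Lemma \ref{le:encode}. Then $1\le\norm{\vx}\le2$ and $|\langle\vy,\vx\rangle|\le|y(j)|+2^{-N}\norm{\vy}$. Squaring gives
\begin{equation}\label{eq:weight}
\frac{|y(j)|^2}{\norm{\vy}^2}\ge\rho(\vy,\vx)-3\cdot2^{-N}\qquad(\vy\ne\bm0).
\end{equation}
We shall combine this with the inequality
\begin{equation}\label{eq:margin}
\frac1{K-1}-3\cdot2^{-N}\ge\frac1K+\frac1{K^2}\qquad(2\le K\le N,\ N\ge20),
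\end{equation}
which holds because $\frac1{K-1}-\frac1K-\frac1{K^2}=\frac1{K^2(K-1)}\ge N^{-3}\ge3\cdot2^{-N}$.

\begin{lemma}\label{le:prune}
Let $B\vw=\vc$ be an instance of 0--1 Equations with $n$ unknowns. Let $K\ge2$, $h:=\lceil\log_2K\rceil$ and
\begin{equation}\label{eq:room2}
N/L\ge K+6n+18h^2+1 .
\end{equation}
Suppose that a polynomial time algorithm $\A$ achieves $\rho(\vy,\vx)\ge1/(K-1)$, for some solution $\vx$, on every solvable instance of length $N$ with $L$ known entries. Then Algorithm \ref{alg:prune} decides whether a witness exists, in time polynomial in $N$ and the size of $(B,\vc)$.
\end{lemma}

\begin{proof}
Call $\vv\in\{0,1\}^i$ {\em good} if it is a prefix of a witness. Let $\vv_0,\ldots,\vv_{K-1}\in\{0,1\}^i$ be distinct. We form a system in $\vt\in[0,1]^{K-1}$ and in the bits $w_1,\ldots,w_n$ and $d_a,f_{aa'},g_{aa'}$ for $0\le a,a'<h$. With the abbreviation $J:=\sum_a2^ad_a$, its equations are
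\begin{equation}\label{eq:select}
\begin{gathered}
B\vw=\vc,\qquad d_a+d_{a'}=2f_{aa'}+g_{aa'},\\
\sum_{l=1}^{K-1}t_l=J,\qquad 2\sum_{l=1}^{K-1}l\,t_l=J+\sum_{a,a'}2^{a+a'}f_{aa'},\\
(w_1,\ldots,w_i)=\vv_0+\sum_{l=1}^{K-1}t_l(\vv_l-\vv_{l-1}).
\end{gathered}
\end{equation}
Consider any solution. By \eqref{eq:and} we have $f_{aa'}=d_ad_{a'}$. The second line then gives $0\le J\le K-1$ and $\sum_ll\,t_l=J(J+1)/2$, whence
\[
\sum_{l=1}^{K-1}\big(l-J-\tfrac12\big)\big(t_l-\mathbf 1_{l\le J}\big)=0 .
\]
Every term is nonnegative because $0\le t_l\le1$. So $t_l=\mathbf 1_{l\le J}$ for all $l$, and \eqref{eq:select} is a mixed system. The last line telescopes to $(w_1,\ldots,w_i)=\vv_J$, so $\vv_J$ is good. Conversely, every good $\vv_J$ yields a solution of \eqref{eq:select}.

The system has $n':=n+h+2h^2\le n+3h^2$ bits. By \eqref{eq:room2} we may apply Lemma \ref{le:encode} with $m_1=\cdots=m_{K-1}=L$. The resulting instance is solvable if and only if some $\vv_J$ is good. Each of its solutions has its spike at $j_0+LJ$ for some $J$ with $\vv_J$ good, where $j_0:=(2L+1)n'$.

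\begin{algorithm}[ht]
\caption{Deciding 0--1 Equations with the estimator $\A$}\label{alg:prune}
\KwIn{$B$, $\vc$ and parameters $N,L,K$ satisfying \eqref{eq:room2}}
Let $\Lambda$ consist of the empty string\;
\For{$i=1,\ldots,n$}{
Replace each string in $\Lambda$ by its two extensions of length $i$\;
\While{$|\Lambda|\ge K$}{
Pick distinct $\vv_0,\ldots,\vv_{K-1}\in\Lambda$ and encode \eqref{eq:select} by Lemma \ref{le:encode}\;
Run $\A$ up to its time bound to get $\vy$, with $\vy:=\bm0$ if no vector in $\F^N$ is returned\;
Delete from $\Lambda$ one string $\vv_{J_0}$ for which $|y(j_0+LJ_0)|$ is smallest\;
}
}
\KwOut{``yes'' if $\Lambda$ contains a witness, and ``no'' otherwise}
\end{algorithm}

If there is no witness, Algorithm \ref{alg:prune} answers ``no''. If there is one, we claim that $\Lambda$ always contains a good string. This is true at the start and is preserved by extension. For a deletion there are two cases.

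{\bf Case 1:} none of $\vv_0,\ldots,\vv_{K-1}$ is good. Then no good string is deleted.

{\bf Case 2:} one of them is good. Then $\rho(\vy,\vx)\ge1/(K-1)$ for some solution $\vx$, whose spike is at $j_0+LJ$ with $\vv_J$ good. Condition \eqref{eq:room2} implies $N\ge\max(K,20)$, so \eqref{eq:weight} and \eqref{eq:margin} give $|y(j_0+LJ)|^2>\norm{\vy}^2/K$. The smallest of $K$ squared entries is at most $\norm{\vy}^2/K$. Hence $J_0\ne J$, and $\vv_J$ stays in $\Lambda$.

This proves the claim. A good string of length $n$ is a witness, so the answer is ``yes''. Since $|\Lambda|\le2K-2$ throughout, $\A$ is called at most $nK$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:long}(i) and Theorem \ref{th:main}]
Given an instance of 0--1 Equations with $n$ unknowns, choose $N=\Poly(n)$ so large that the assumed algorithm works at length $N$ and
\[
N^\delta\ge6n+18(1+\log_2N)^2+3 .
\]
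Set $K:=\lceil N_*/L\rceil+1$. Then $2\le K\le N/L-N^\delta+2\le N$, and \eqref{eq:room2} follows. Moreover $L/N_*\ge1/(K-1)$. By Lemma \ref{le:prune}, 0--1 Equations is in $\mathcal P$, which proves Theorem \ref{th:long}(i).

For $\delta<1/2$, Theorem \ref{th:main} is the case $L=1$. Increasing $\delta$ only strengthens its hypothesis, so it holds for all $\delta\in(0,1)$.
\end{proof}

In the argument above, the possible spike positions are $L$ apart, which costs a factor $L$. When the witness is unique we avoid this loss by placing the spike at a hash value of a prefix.

\begin{proof}[Proof of Theorem \ref{th:long}(ii)]
Let $B\vw=\vc$ have exactly one witness $\vw^\circ\in\{0,1\}^n$. By Lemma \ref{le:VV}, it suffices to find $\vw^\circ$ with probability at least $1/2$. The length $N=\Poly(n)$ is chosen below. Set $K:=\lceil N_*\rceil+1$ and $h:=\lceil\log_2K\rceil$.

{\bf Step 1: the queries.} Let $\lambda_a:=2^{a-1}$ for $1\le a<h$ and $\lambda_h:=K-2^{h-1}$, so that $\sum_a\lambda_a=K-1$. Every $J\in\{0,\ldots,K-1\}$ can be written as $\sum_a\lambda_ad_a(J)$ with bits $d_a(J)$: take $d_h(J)=1$ exactly when $J\ge2^{h-1}$, and expand $J-\lambda_hd_h(J)\in[0,2^{h-1})$ in binary.

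Fix $1\le i\le n$. Draw $\zeta_1,\ldots,\zeta_i$ independently and uniformly from $\{0,\ldots,K-1\}$, and put
\[
\varphi(\vv):=\Big(\sum_{l=1}^i\zeta_lv_l\Big)\bmod K,\qquad \vv\in\{0,1\}^i .
\]
A circuit with $O(nh)$ gates computes the bits $d_a:=d_a(\varphi(w_1,\ldots,w_i))$ from $\vw$. Express it by equations as in Section \ref{sec:01}, and add
\[
B\vw=\vc,\qquad t_a=d_a,\quad t_{h+a}=1-d_a\quad(1\le a\le h),\qquad \sum_{l=1}^{2h}t_l=h .
\]
This is a mixed system with $n'=O(nh)$ bits and exactly one solution. Take $m_a:=L+\lambda_a$ and $m_{h+a}:=L$. These degrees have sum $2hL+K-1$, and $K-1\le N-LN^\delta+1$. So \eqref{eq:room} holds once $N^\delta\ge2h+6n'+3$. Since $h=O(\log N)$, a large enough $N=\Poly(n)$ achieves this for all $i$ and $\varphi$. We also take it large enough for \eqref{eq:margin} and for the assumed algorithm.

Lemma \ref{le:encode} now gives an instance with exactly one solution. Its spike is at $j_0+\varphi(\vv^\circ)$, where $\vv^\circ:=(w^\circ_1,\ldots,w^\circ_i)$ and $j_0:=(2L+1)n'+hL$ is known. Run the algorithm on this instance to get $\vy$. Let $\bm\pi\in\R^K$ be the probability vector proportional to $(|y(j_0+J)|^2)_{0\le J<K}$, or the uniform one if these entries all vanish. Define the score
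\[
\sigma(\vv):=\E\,\pi(\varphi(\vv))-\frac1K,\qquad\vv\in\{0,1\}^i,
\]
where the expectation is over $\varphi$ and the coins of the algorithm. Since $1/N_*\ge1/(K-1)$, inequalities \eqref{eq:weight} and \eqref{eq:margin} yield
\begin{equation}\label{eq:true}
\sigma(\vv^\circ)\ge K^{-2}.
\end{equation}

{\bf Step 2: few strings have a large score.} Consider the random vectors $\bm f_{\vv}:=\ve_{\varphi(\vv)}-K^{-1}\bm1$ in $\R^K$. They satisfy
\[
\E\langle\bm f_{\vv},\bm f_{\vv'}\rangle=\Pr[\varphi(\vv)=\varphi(\vv')]-\frac1K,\qquad \E\langle\bm\pi,\bm f_{\vv}\rangle=\sigma(\vv).
\]
If $\vv\ne\vv'$, some coordinate of $\vv-\vv'$ is $\pm1$, so $\varphi(\vv)-\varphi(\vv')$ is uniform modulo $K$. Hence the $\bm f_{\vv}$ are orthogonal for the inner product $\E\langle\cdot,\cdot\rangle$, and their norms are at most $1$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{\vv\in\{0,1\}^i}\sigma(\vv)^2\le\E\norm{\bm\pi}^2\le1 .
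\end{equation}

{\bf Step 3: the search.} Start with the list that consists of the empty string. For $i=1,\ldots,n$, replace each string by its two extensions, estimate their scores by fresh samples of $\pi(\varphi(\vv))$, and keep those whose estimate is at least $2/(3K^2)$. Give up if more than $9K^4$ strings are kept. At the end, test the remaining strings against $B\vw=\vc$.

At most $18nK^4$ estimates are made, and the samples lie in $[0,1]$. By Hoeffding's inequality, $O(K^4\log(nK))$ samples per estimate make all of them accurate to $1/(3K^2)$ with probability at least $3/4$. In that event the prefix of $\vw^\circ$ is always kept, by \eqref{eq:true}. Every kept string has score at least $1/(3K^2)$, so by \eqref{eq:bessel} we never give up. Thus $\vw^\circ$ is found. Drawing the $\zeta_l$ from fair coins, by rejection with polynomially many trials, adds less than $1/4$ to the failure probability. The total time is polynomial.
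\end{proof}

\begin{remark}\label{re:eth}
Under the Exponential Time Hypothesis, no polynomial time algorithm guarantees $\rho\ge c$, with $c>0$ fixed, even for $L(N)=o(N/\log N)$ computable in time $\Poly(N)$. Indeed, take $K=\lceil1/c\rceil+1$. The least $N$ which satisfies \eqref{eq:room2} and is large enough for the algorithm is $2^{o(n)}$. By Lemma \ref{le:prune} and Section \ref{sec:01}, 3-SAT with $g$ clauses could then be decided in time $2^{o(g)}$. This contradicts the hypothesis, by the sparsification lemma \cite{IPZ}.
\end{remark}

\section{Proof of Theorem \ref{th:alg}}\label{sec:alg}

We shall compute one differential equation of bounded order that constrains all solutions at once. It confines them to polynomially many families with a bounded number of parameters, to which Lemma \ref{le:CAD} applies. For $Q\in\C[z,Y_0,\ldots,Y_d]$ and $P\in\C[z]$, write
\[
Q[P]:=Q(z,P,P',\ldots,P^{(d)})\in\C[z].
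\]
We say that $Q$ has {\em contact $m$} at $(\beta,\eta)\in\C^2$ if
\begin{equation}\label{eq:contact}
Q\Big(\beta+T,\ \eta-\sum_{j=1}^d\frac{(-T)^j}{j!}Y_j+T^{d+1}E,\ Y_1,\ldots,Y_d\Big)\equiv0\pmod{T^m}
\end{equation}
in $\C[T,E,Y_1,\ldots,Y_d]$. This condition and the simplex count in the next proof are adapted from \cite{BCPZZ}.

\begin{lemma}\label{le:interp}
Let $0<\gamma<1$, $C\ge1$ and $\theta:=\gamma/5$. There are integers $d,m\ge1$ and a set $\mathcal M$ of monomials in $Y_0,\ldots,Y_d$ of degree at most $2m$, all depending only on $\gamma$ and $C$, with the following properties. Let $s\ge1$, let $\Omega\subset\C^2$ have at most $Cs$ points, and let $V_s$ be the span of the products $z^aM$ with $0\le a<\theta ms$ and $M\in\mathcal M$. Then:
\begin{itemize}
\item[(i)] some nonzero $Q\in V_s$ has contact $m$ at every point of $\Omega$;
\item[(ii)] every such $Q$ satisfies $Q[P]=0$ for all $P\in\C[z]$ of degree at most $(1-\gamma)s$ whose graph contains $s$ points of $\Omega$.
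\end{itemize}
\end{lemma}

\begin{proof}
Put $h_d:=\sum_{j=1}^d1/j\le1+\ln d$ and $w:=(1+\theta)(d+1)/h_d$. Define
\[
\Delta(t):=\Big\{\bm\nu\in\R_{\ge0}^d:\sum_jj\nu_j\le t\Big\},\qquad
\Delta':=\Big\{\bm\nu\in\Delta(w):\sum_j\nu_j\le(1+\theta)^2\Big\}.
\]
The centroid of the simplex $\Delta(w)$ has coordinates $w/(j(d+1))$. So the mean of $\sum_j\nu_j$ over $\Delta(w)$ is $1+\theta$, and Markov's inequality gives $\vol\Delta'\ge\frac\theta{1+\theta}\vol\Delta(w)$. Also
\[
\frac{\vol\Delta(w+1)}{\vol\Delta(w)}=\Big(1+\frac1w\Big)^d\le\exp\Big(\frac{h_d}{1+\theta}\Big)\le(ed)^{1/(1+\theta)}=o(d).
\]
We may therefore fix $d$ with $\theta^2\vol\Delta'>\frac C{d+1}\vol\Delta(w+1)$. The number of lattice points in the $m$-fold dilate of a convex body is asymptotic to $m^d$ times its volume. So we may fix a multiple $m$ of $d+1$ with
\begin{equation}\label{eq:count}
\theta^2\,|m\Delta'\cap\Z^d|>\frac C{d+1}\,|m\Delta(w+1)\cap\Z^d| .
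\end{equation}
Let $\mathcal M$ consist of the monomials $Y_0^bY^{\bm\nu}$ with $0\le b<\theta m$ and $\bm\nu\in m\Delta'\cap\Z^d$, where $Y^{\bm\nu}:=Y_1^{\nu_1}\cdots Y_d^{\nu_d}$. Their degree is at most $(\theta+(1+\theta)^2)m\le(1+4\theta)m\le2m$.

(i) We have $\dim V_s\ge\theta^2m^2s\,|m\Delta'\cap\Z^d|$. The substitution in \eqref{eq:contact} turns $z^aY_0^bY^{\bm\nu}$ into a combination of monomials $T^iE^cY^{\bm\nu+\bm\mu}$ with $\bm\mu\ge\bm0$ and $i\ge(d+1)c+\sum_jj\mu_j$. If $i<m$, then $c<m/(d+1)$ and $\bm\nu+\bm\mu\in m\Delta(w+1)$. Contact at all points of $\Omega$ thus amounts to at most
\[
Cs\cdot\frac{m^2}{d+1}\,|m\Delta(w+1)\cap\Z^d|
\]
homogeneous linear conditions on $Q$. By \eqref{eq:count}, this is less than $\dim V_s$.

(ii) Let $(\beta,\eta)\in\Omega$ and $P(\beta)=\eta$. Taylor's formula around $\beta+T$ reads $\eta=\sum_{j\ge0}(-T)^jP^{(j)}(\beta+T)/j!$. Hence
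\[
P(\beta+T)=\eta-\sum_{j=1}^d\frac{(-T)^j}{j!}P^{(j)}(\beta+T)+T^{d+1}E(T)
\]
for a polynomial $E(T)$. By \eqref{eq:contact}, $(z-\beta)^m$ divides $Q[P]$. This happens for $s$ distinct values of $\beta$, while
\[
\deg Q[P]<\theta ms+(1+4\theta)(1-\gamma)ms\le(1-\gamma+5\theta)ms=ms .
\]
Therefore $Q[P]=0$.
\end{proof}

The next lemma is the power series method of \cite{Kopparty}, with the initial values kept as indeterminates.

\begin{lemma}\label{le:ode}
Fix $d$ and $D$. Let $Q\in\F[z,Y_0,\ldots,Y_d]$ be nonzero, with total degree at most $D$ in $Y_0,\ldots,Y_d$, and let $k\ge0$. In time polynomial in $k$ and the size of $Q$, one can compute a list of pairs $U\in\F[v_0,\ldots,v_d,z]$, $W\in\F[v_0,\ldots,v_d]$ with the following property. Every $P\in\C[z]$ with $\deg P\le k$ and $Q[P]=0$ equals $U(\vv,z)/W(\vv)$ for some pair in the list and some $\vv\in\C^{d+1}$ with $W(\vv)\ne0$.
\end{lemma}

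\begin{proof}
Fix such a $P$. Consider the nonzero partial derivatives $\widetilde Q$ of $Q$ with respect to the $Y_i$, of any order including zero, which satisfy $\widetilde Q[P]=0$. Choose one of maximal order. It does not lie in $\F[z]$, since otherwise $\widetilde Q[P]=\widetilde Q\neq0$. Let $j$ be the largest index for which $Y_j$ occurs in $\widetilde Q$, and set $H:=\partial_{Y_j}\widetilde Q\ne0$. By maximality, $H[P]\ne0$. Comparing degrees, we find an integer $0\le z_0\le\deg_zQ+Dk$ with $H[P](z_0)\ne0$. There are polynomially many possibilities for $(\widetilde Q,z_0)$. We produce one pair for each.

On $\F[z,Y_0,\ldots,Y_j]$ define the derivations
\[
\mathcal D_0:=\partial_z+\sum_{i<j}Y_{i+1}\partial_{Y_i},\qquad
\mathcal D:=H\mathcal D_0-(\mathcal D_0\widetilde Q)\,\partial_{Y_j}.
\]
Differentiating $\widetilde Q[P]=0$ gives $H[P]P^{(j+1)}=-(\mathcal D_0\widetilde Q)[P]$. By the chain rule, $(\mathcal DA)[P]=H[P]\cdot(A[P])'$ for every $A\in\F[z,Y_0,\ldots,Y_j]$. Set
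\[
A_0:=Y_0,\qquad A_{l+1}:=H\,\mathcal DA_l-2l\,A_l\,\mathcal DH .
\]
The quotient rule and induction give $P^{(l)}=A_l[P]/H[P]^{2l}$ for all $l\geq0$. With $v_i:=P^{(i)}(z_0)$, Taylor's formula becomes $P=U(\vv,z)/W(\vv)$, where
\[
U:=\sum_{l=0}^kA_l(z_0,\vv)H(z_0,\vv)^{2k-2l}\frac{(z-z_0)^l}{l!},\qquad W:=H(z_0,\vv)^{2k}.
\]
As polynomials in $(\vv,z)$, these depend only on $\widetilde Q$, $z_0$ and $k$.

For the running time, scale $Q$ to have Gaussian integer coefficients. Each step of the recursion raises the degree by at most $2\deg Q$ and adds polynomially many bits to the coefficients. The number of variables is fixed, so all the polynomials involved have polynomial size.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:alg}]
We may assume that $\delta<1$ is rational. We may also assume that the polynomial $S$ in \eqref{eq:S} is nonzero, as otherwise there is no solution. For a zero $\beta\ne0$ of $S$, let $\mu_\beta\geq 1$ be its multiplicity. For $0\le a\le2N-2$, let $G_a$ be the product of the factors $z-\beta$ over the distinct zeros $\beta\ne0$ of $S$ with $\mu_\beta\ge a$. These polynomials lie in $\F[z]$ and are obtained by gcd computations. Put $G:=G_0$ and $s:=\deg G<2N$.

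{\bf Step 1: the logarithmic derivative.} Let $X$ be a solution. It divides $S$ and $X(0)\ne0$, so $X=\xi_0\prod_{G(\beta)=0}(1-z/\beta)^{a_\beta}$ with integers $0\le a_\beta\le\mu_\beta$. Thus
\[
F:=G\,\frac{X'}X=\sum_{G(\beta)=0}a_\beta\frac{G(z)}{z-\beta}
\]
is a polynomial of degree less than $s$, and $F(\beta)=a_\beta G'(\beta)$. The known entries determine the power series $X'/X$ modulo $z^{L-1}$. So we can compute $F_0\in\F[z]$, of degree less than $L-1$ and the same for all solutions, such that
\begin{equation}\label{eq:FP}
F=F_0+z^{L-1}P,\qquad P\in\C[z].
\end{equation}
If $s<L$, then $P=0$, and we go to Step 3 with $Q:=Y_0$ and $k:=0$. Otherwise $s\ge L\ge\delta N$ and
\[
\deg P\le k:=s-L\le(1-\delta/2)s .
\]
Define
\[
\eta_a(\beta):=\frac{aG'(\beta)-F_0(\beta)}{\beta^{L-1}},\qquad
\Omega:=\{(\beta,\eta_a(\beta)):0\le a\le2N-2,\ G_a(\beta)=0\}.
\]
Then $|\Omega|\le\sum_\beta(\mu_\beta+1)\le4N\le4s/\delta$. For every solution, the graph of $P$ contains the $s$ points $(\beta,\eta_{a_\beta}(\beta))$ of $\Omega$.

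{\bf Step 2: a differential equation over $\F$.} Apply Lemma \ref{le:interp} with $\gamma=\delta/2$ and $C=4/\delta$. We find $Q$ without computing any zero of $S$. Each condition in \eqref{eq:contact} is a linear form in the coefficients of $Q\in V_s$. The coefficients of this form are polynomials over $\Q$, of degree less than $ms$ in $\beta$ and at most $2m$ in $\eta$. For each $a$, substitute $\eta=\eta_a(\beta)$ and multiply by $\beta^{2m(L-1)}$. The result is a polynomial in $\beta$ whose coefficients are linear forms over $\F$. As $G_a$ is squarefree and $G_a(0)\ne0$, the condition holds at all zeros of $G_a$ if and only if the remainder of this polynomial modulo $G_a$ vanishes.

Contact $m$ on $\Omega$ is therefore equivalent to a homogeneous linear system over $\F$ which can be written down in polynomial time. By Lemma \ref{le:interp}(i) it has a nonzero complex solution, hence also one over $\F$, and Gaussian elimination finds it. By Lemma \ref{le:interp}(ii), the resulting $Q$ satisfies $Q[P]=0$ for the polynomial $P$ of every solution.

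{\bf Step 3: recovering the signals.} Apply Lemma \ref{le:ode} to $Q$ and $k$. For each pair $(U,W)$ in the list with $W\neq0$, write
\[
F_0+z^{L-1}\frac{U(\vv,z)}{W(\vv)}=\sum_lf_l(\vv)z^l,\qquad G=\sum_lg_lz^l,
\]
where $g_0\ne0$. Comparing coefficients in $GX'=FX$ leads to the recursion
\[
x(0)=\xi_0,\qquad (n+1)g_0\,x(n+1)=\sum_{l=0}^n\big(f_l(\vv)-(n-l)g_{l+1}\big)x(n-l).
\]
It defines a map $\Phi(\vv):=(x(0),\ldots,x(N-1))$, continuous on $\{W\ne0\}\subset\C^{d+1}$. The functions $n!\,(g_0W(\vv))^nx(n)$ are polynomials in $\vv$. They are computed in polynomial time: there are $d+1$ variables, and after clearing denominators each step adds a polynomial amount to the degrees and bit lengths. By \eqref{eq:FP} and Lemma \ref{le:ode}, every solution is a value of one of these polynomially many maps $\Phi$.

For each $\Phi$, let $Z$ be the set of all $\vv$ such that $W(\vv)\ne0$ and $\Phi(\vv)$ is a solution. In the $2d+2$ real coordinates of $\vv$, it is given by $|W(\vv)|^2>0$ and, after clearing denominators, by $O(N)$ polynomial equations over $\Q$ of polynomial size. These equations prescribe the autocorrelation and the first $L$ entries. There are finitely many solutions, so $\Phi$ is constant on each connected component of $Z$. Since $d$ depends only on $\delta$, Lemma \ref{le:CAD} provides a point in each component in polynomial time. The values of the maps $\Phi$ at these points are exactly the solutions, and the same lemma approximates them to within $\epsilon$ in the stated time.
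\end{proof}

\section{Discussions}\label{sec:dis}
We have shown that, in the worst case and unless $\mathcal P=\mathcal{NP}$, knowing $x(0)$ does not let a polynomial time algorithm do asymptotically better than a pure tone. Recovery stays hard with $N^{1-\delta}$ known initial entries and becomes tractable with $\delta N$ of them.

Three questions remain. First, as in \cite{HX}, the hard instances consist of exact data with polynomially many bits, and $x(0)$ is very small compared with $\norm{\vx}$. They do not settle the complexity for random signals. Secondly, the exponent in the running time of Theorem \ref{th:alg} grows very quickly as $\delta$ decreases, and we make no claim about noise. A practical and stable algorithm in this range would be of interest. Finally, by Remark \ref{re:eth} and under the Exponential Time Hypothesis, the transition occurs between the orders $N/\log N$ and $N$. We do not know where in this window it lies.

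\end{document}
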